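# Attainable Reward Rates in Repeated Games with Variable Stage Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning against an adversary when the duration of a stage depends on the actions taken and the player maximizes reward per unit time. Mannor and Shimkin showed that regret cannot always be eliminated in this model. They asked whether their calibration guarantee can be improved, whether an optimal guarantee exists, and what is possible when the adversary's actions are not observed. We answer these questions.

First, we give a necessary and sufficient condition for a guarantee to be attainable, in any finite game and under any signalling structure. Second, we determine in closed form all guarantees that depend only on the best rate in hindsight and on the largest ratio $\kappa$ between two durations within a stage. One efficient algorithm attains each of them from bandit feedback, with error $\tilde O(\sqrt{K/n})$ for $K$ actions and $n$ stages. In particular, if the best rate lies in an interval of unit length, the optimal worst-case regret is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Finally, for games whose actions have distinct rate functions, we show that an explicit pairwise inequality decides whether a no-regret strategy exists.

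## 1 Introduction

In a repeated matrix game, a player can earn nearly as much per stage as the best fixed action in hindsight, whatever the adversary does [7]. In many applications, however, stages have different lengths. The time taken by a transmission depends on the code and on the state of the channel. The time spent on a job depends on the method and on the job. The natural objective is then the *rate*, that is, total reward divided by total time.

Mannor and Shimkin [12] introduced this model and showed that the best rate in hindsight is in general not attainable. The reason is that time has a price, namely the final rate, and this price is unknown while the time is being spent. They therefore studied *envelopes*, which are guarantees expressed as functions of the adversary's empirical play. Their better envelope is obtained by replying optimally to calibrated forecasts. They left open whether it can be improved, whether any envelope is optimal, and how to treat bandit feedback and general signals. For the existence of no-regret strategies they gave sufficient conditions only.

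We make three contributions.

First, we characterize the attainable envelopes of every finite game under every signalling structure (Theorem 1). It follows that every attainable envelope lies below a maximal one, and that the optimal long-run regret is the same under bandit feedback and full monitoring. The calibration envelope need not be maximal.

Second, we find all functions $\psi$ such that the player can secure $\psi(\text{best rate})$ in every game with duration ratio at most $\kappa$ (Theorems 2 and 3). For $\kappa=1$ this is Hannan's theorem. For $\kappa>1$, calibration gives no guarantee of this form. Our algorithm, EXP3.Rate, attains all of them without knowing the game.

Third, we characterize the nondegenerate games that admit no-regret strategies (Theorem 5). Table 1 compares these results with earlier work.

| Question | Earlier work [2, 12] | This work |
|---|---|---|
| Attainable envelopes | Particular envelopes | Necessary and sufficient condition |
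| Feedback | Full monitoring | Any signals |
| Worst-case regret, best rate in $[0,1]$ | Unbounded for calibration when $\kappa>1$ (Section 4) | Exactly $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ |
| No-regret strategies | Sufficient conditions | Necessary and sufficient condition |

*Table 1: Results for games with variable stage duration.*

### 1.1 Related Work

Bernstein and Shimkin [2] gave a response-based approachability algorithm that avoids calibration, and applied it to reward-to-cost ratios. Their guarantees are obtained by convexifying a fixed response function. Envelopes also arise in learning with sample path constraints [13] and in approachability in unknown games [11]. The latter work studies maximal targets by means of Zorn's lemma, as we do in Corollary 1.2.

Attaining an envelope amounts to approaching a set that is usually not convex. Under full monitoring, a closed set is approachable if and only if some subset of it satisfies Blackwell's condition [3, 9, 19]. Perchet and Quincampoix [16] treat signals by lifting such conditions to a space of measures. Condition (c) of Theorem 1 is of this primal kind, and condition (b) is its dual. Minimax duality for nonadditive objectives with a fixed horizon is developed in [17]. Our treatment of signals follows the model of Rustichini [18] and uses calibrated forecasts [6] of signal distributions, an idea due to Perchet [15].

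We linearize ratios as in Dinkelbach [5]. EXP3.Rate applies exponential weights to regret vectors [4], with the importance weighting of [1] and the implicit exploration of Neu [14]. Adversarial bandits with knapsacks [10] also weigh rewards against costs, but there each comparator stops when its own budget is exhausted. Here all actions are evaluated on the same stages.

## 2 Problem Formulation

The player has a set $A$ of $K$ actions, and the adversary has a finite set $B$ of columns. A pair $(a,b)$ has a reward $r(a,b)\in\mathbb R$ and a duration $\tau(a,b)>0$. The *spread* of the game is $\max_{a,a',b}\tau(a,b)/\tau(a',b)$.

At stage $t$, the two sides simultaneously choose $a_t$ and $b_t$. The adversary may use the entire past. The player observes a signal $s_t$, drawn from a distribution $H(a_t,b_t)$ on a finite set. Under *full monitoring*, $s_t=b_t$. Under *bandit feedback*, $s_t=(r(a_t,b_t),\tau(a_t,b_t))$.

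Let $R_n$ and $D_n$ be the total reward and total duration after $n$ stages, and let $\rho_n=R_n/D_n$. Let $\hat y_n\in\Delta(B)$ be the empirical distribution of $b_1,\dots,b_n$.

We extend $r$ and $\tau$ bilinearly to $x\in\Delta(A)$ and $y\in\mathbb R_+^B$, and write $|y|=\sum_b y_b$. For $y\ne0$ and a *price* $\lambda\in\mathbb R$, define
$$\rho(a,y)=\frac{r(a,y)}{\tau(a,y)},\qquad \rho^*(y)=\max_a\rho(a,y),\qquad g_\lambda(x,y)=r(x,y)-\lambda\tau(x,y).$$
Thus $\rho^*(y)$ is the unique $\lambda$ with $\max_a g_\lambda(a,y)=0$.

A function $\varphi:\Delta(B)\to\mathbb R$ is *attainable* if the player has a strategy such that, against every adversary and almost surely, each limit point $(y,\rho)$ of $(\hat y_n,\rho_n)$ satisfies $\rho\ge\varphi(y)$. For continuous $\varphi$ this says that $\liminf_n(\rho_n-\varphi(\hat y_n))\ge0$, as in [12]. An *envelope* is a lower semicontinuous $\varphi$. A *no-regret strategy* is one that attains $\rho^*$.

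The calibration envelope of [12] is
$$\rho^{\rm cal}(y)=\inf\frac{\sum_i w_i\,r(a_i,y_i)}{\sum_i w_i\,\tau(a_i,y_i)}.$$
The infimum is over convex combinations $y=\sum_iw_iy_i$ and actions $a_i$ that maximize $\rho(\cdot,y_i)$.

## 3 Attainable envelopes

This section reduces attainability to a deterministic problem in which the adversary plays in phases, and the player learns the signal distributions of each phase before acting in it.

The *flag* of $y\in\mathbb R_+^B$ is the linear image $h(y)=(\sum_b y_bH(a,b))_{a\in A}$. It determines $|y|$. A *path* is a finite nonempty sequence $\omega=(y_1,\dots,y_N)$ of nonzero vectors in $\mathbb R^B_+$. Its total is $Y(\omega)=\sum_jy_j$, and its target is $\Lambda(\omega)=\varphi(Y(\omega)/|Y(\omega)|)$.

A *rule* $X$ maps finite sequences of flags to $\Delta(A)$. Its surplus on a path is
$$U(X,\omega)=\sum_{j=1}^N g_{\Lambda(\omega)}\big(X(h(y_1),\dots,h(y_j)),\,y_j\big).$$

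A *scenario* $\pi$ is a finitely supported distribution on paths. For a flag sequence $f=(f_1,\dots,f_j)$, write $\omega\succeq f$ if the flags of $\omega$ begin with $f$. Define
$$V(\pi)=\sum_{j\ge1}\ \sum_{f=(f_1,\dots,f_j)}\ \max_{a}\sum_{\omega\succeq f}\pi(\omega)\,g_{\Lambda(\omega)}(a,y_j(\omega)).$$
A rule chooses its action separately for each $f$, so $V(\pi)=\max_X\mathbf E_\pi U(X,\omega)$.

Under full monitoring or bandit feedback, the flag of $y$ determines every $r(a,y)$ and $\tau(a,y)$. In these cases,
$$V(\pi)=\mathbf E\sum_{j=1}^N\max_a g_{\lambda_j}(a,y_j),\qquad \lambda_j=\mathbf E[\Lambda\mid N\ge j,\ h(y_1),\dots,h(y_j)].$$
In words, the correct price of time is the current forecast of the final target.

**Theorem 1.** *For every finite game, signalling structure and envelope $\varphi$, the following are equivalent.*

*(a) $\varphi$ is attainable.*

*(b) $V(\pi)\ge0$ for every scenario $\pi$.*

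*(c) Some rule $X$ has $U(X,\omega)\ge0$ for every path $\omega$.*

*The implications (a)⇒(b)⇒(c) hold without semicontinuity.*

*Proof.* We outline the argument here and give it in full in Section 7.1. An adversary who repeats a scenario of negative value on growing time scales defeats every strategy. The minimax theorem and compactness lead from (b) to (c). Finally, the player implements a rule by sorting the stages into bins according to a forecast of the flag, and treating each bin as one phase. ∎

**Corollary 1.1.** *Suppose that an envelope $\varphi$ depends on $y$ only through $(r(a,y),\tau(a,y))_{a\in A}$. Then it is attainable with bandit feedback if and only if it is attainable with full monitoring.*

*Proof.* Full monitoring can simulate bandit feedback. Conversely, let $X$ satisfy (c) under full monitoring. Choose one representative vector for each bandit flag, and apply $X$ to the representatives of the observed flags. Replacing a vector by its representative preserves $|y|$ and every $r(a,y)$ and $\tau(a,y)$. Hence it preserves targets and surpluses, and (c) holds under bandit feedback. ∎

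The corollary applies to $\rho^*$ minus a constant. The optimal long-run regret of a game is therefore the same under both kinds of feedback.

**Corollary 1.2.** *Every attainable envelope lies below a maximal attainable envelope. A greatest attainable envelope exists if and only if $\rho^*$ is attainable.*

*Proof.* Paths with one term show that attainable envelopes are at most $\rho^*$. The supremum of a nonempty chain of them is thus finite and lower semicontinuous. It satisfies (b), because $V(\pi)$ depends continuously on finitely many values of $\varphi$. Zorn's lemma gives the first claim. The second follows because the constant action $a$ attains $\rho(a,\cdot)$. ∎

The calibration envelope need not be maximal. Consider the following game, with entries $(r,\tau)$:
$$\begin{pmatrix}(0,1)&(1,1)\\(-3,1)&(14,17)\end{pmatrix}.$$
Identify $y$ with the weight of the second column. Action 1 is the unique best reply to both columns, so $\rho^{\rm cal}(y)\le\rho(1,y)=y$ everywhere. At $y=1/3$ the unique best reply is action 2, with reward $8/3$ and duration $19/3$. Mixing $y=1/3$ and $y=1$ equally gives $\rho^{\rm cal}(2/3)\le1/2$. Thus the attainable envelope $\rho(1,\cdot)$ dominates $\rho^{\rm cal}$ and is strictly larger at $2/3$.

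## 4 One algorithm for all universal guarantees

We now look for guarantees that do not depend on the game. Let $I\subset\mathbb R$ be nonempty and bounded, and let $\psi:I\to\mathbb R$ be bounded. We call $\psi$ *$\kappa$-universal* if, in every game of spread at most $\kappa$ with full monitoring, the player can ensure almost surely that each limit point $(y,\rho)$ with $\rho^*(y)\in I$ has $\rho\ge\psi(\rho^*(y))$.

For $\kappa>1$, calibration yields no such function. In the game
$$\begin{pmatrix}(Q+1,\,1)&(\kappa(1-Q),\,\kappa)\\(\kappa Q,\,\kappa)&(-Q,\,1)\end{pmatrix},$$
action 1 is the unique best reply to both columns. At the uniform $y$ we therefore have $\rho^*(y)-\rho^{\rm cal}(y)\ge2Q\frac{\kappa-1}{\kappa+1}-1$, which is unbounded in $Q$. Adding a multiple of $\tau$ to $r$ moves $\rho^*(y)$ to any prescribed value and leaves this gap unchanged.

We call $\psi$ *$\kappa$-admissible* if $\psi(\lambda)\le\lambda$ on $I$ and, for all $\lambda,\lambda'\in I$ with $\lambda<\psi(\lambda')$,
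$$\sqrt\kappa\,\big(\psi(\lambda')-\lambda\big)\le\sqrt{(\lambda'-\lambda)\big(\psi(\lambda')-\psi(\lambda)\big)}+\sqrt{\big(\lambda-\psi(\lambda)\big)\big(\lambda'-\psi(\lambda')\big)}.\tag{1}$$
We will show that the universal functions are exactly the admissible ones.

The upper bound needs no game matrix. At each stage, an adaptive adversary chooses rewards $r_t(a)$ and positive durations with $\tau_t(a)\le\kappa\tau_t(a')$ for all $a,a'$. The player sees only $r_t(a_t)$ and $\tau_t(a_t)$. Fix $L>0$ with $I\cup\psi(I)\subset[-L,L]$. We assume a known bound $M$ such that $|r_t(a)-c\,\tau_t(a)|\le M$ for all $|c|\le L$.

> **Algorithm 1: EXP3.Rate**
>
> **Initialization.** Given $n$ and $\delta\in(0,1)$, set $\iota=\ln(48Kn/\delta)$ and $\eta=\min\{1,\sqrt{\iota/(Kn)}\}$. Split $[-L,L]^2$ into squares of side $L/\lceil\sqrt n\rceil$. From each square that meets the graph of $\psi$, take one point $(\lambda,\psi(\lambda))$. Let $P$ be the set of these $\lambda$, so that $|P|\le16n$. Set $w_1(a,\lambda)=1$ on $A\times P$.
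>
> **For** $t=1,\dots,n$:
>
> 1. Normalize $w_t$ to a distribution $p_t$, and let $x_t(a)=\sum_\lambda p_t(a,\lambda)$.
> 2. Draw $a_t\sim x_t$, and observe $r_t(a_t)$ and $\tau_t(a_t)$.
> 3. With the notation $\ell_t(a,c)=\big(M-r_t(a)+c\,\tau_t(a)\big)/(2M)$, update
> $$\hat\ell_t(a,\lambda)=\frac{\ell_t(a,\lambda)\mathbf 1(a_t=a)}{x_t(a)+\eta},\qquad w_{t+1}(a,\lambda)=w_t(a,\lambda)\,e^{\eta\left(\ell_t(a_t,\psi(\lambda))-\hat\ell_t(a,\lambda)\right)}.$$

A pair $(a,\lambda)$ represents the possibility that action $a$ ends with rate $\lambda$. It charges $a$ the price $\lambda$ per unit of time, and charges the player the lower price $\psi(\lambda)$. Condition (1) says that these discounts are large enough to cover the disagreement between prices.

**Theorem 2.** *Let $\psi$ be $\kappa$-admissible. With probability at least $1-\delta$, EXP3.Rate satisfies, for all $a\in A$, $\lambda\in I$ and $n'\le n$,*
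$$\sum_{t\le n'}\big(r_t(a)-\lambda\tau_t(a)\big)-\big(R_{n'}-\psi(\lambda)D_{n'}\big)\le20M\sqrt{Kn\iota}.\tag{2}$$
*In particular, if the best fixed action has rate $\lambda\in I$ after $n$ stages, then $\rho_n\ge\psi(\lambda)-20M\sqrt{Kn\iota}/D_n$. Moreover, $\psi$ is $\kappa$-universal.*

*Proof.* Condition (1) implies that the $p_t$-weighted average of the instantaneous regrets has nonpositive expectation, whatever rewards and durations the adversary chooses. An exponential potential then gives (2). The complete proof is in Section 7.2. ∎

The next theorem shows that no other guarantee is universal, even for a player who knows the game and observes the adversary.

**Theorem 3.** *Every $\kappa$-universal function is $\kappa$-admissible.*

*Proof.* A game with the single entry $(\lambda,1)$ gives $\psi(\lambda)\le\lambda$. Now fix $\lambda,\lambda'\in I$ and $k$ with $\lambda<k<\psi(\lambda')$. For large $Q$, consider the game with columns $e_0,e_+,e_-$:
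$$\begin{pmatrix}(k,1)&(Q,1)&(-Q,1)\\(\kappa k,\kappa)&(Q,1)&(-Q,1)\end{pmatrix}.$$
Let $\varphi=\psi\circ\rho^*$ where $\rho^*\in I$, and let $\varphi$ be the smallest rate of an entry elsewhere. This function is attainable, so Theorem 1 provides a rule with nonnegative surplus. Let $d\in[1,\kappa]$ be the mean duration that this rule chooses on the first phase $e_0$. Set
$$\sigma'=\frac{\lambda'-k}{Q-\lambda'},\qquad\sigma=\frac{\kappa(k-\lambda)}{Q+\lambda}.$$
The path $(e_0,\sigma'e_+)$ has best rate $\lambda'$, achieved by action 1. The path $(e_0,\sigma e_-)$ has best rate $\lambda$, achieved by action 2. Their surpluses give
$$d\,(\psi(\lambda')-k)\le\sigma'(Q-\psi(\lambda')),\qquad d\,(k-\psi(\lambda))\ge\sigma(Q+\psi(\lambda)).$$
Eliminating $d$ and letting $Q\to\infty$, we obtain
$$\kappa\,\frac{k-\lambda}{k-\psi(\lambda)}\le\frac{\lambda'-k}{\psi(\lambda')-k}\qquad\text{for all }k\in(\lambda,\psi(\lambda')).\tag{3}$$
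By Lemma 6 in the Appendix, (3) is equivalent to (1). ∎

**Corollary 3.1.** *Let $I=[\lambda_0,\lambda_1]$. The function $\lambda-\epsilon$ is $\kappa$-universal if and only if*
$$\epsilon\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(\lambda_1-\lambda_0).$$
*If $\lambda_0>0$, $q=\lambda_1/\lambda_0$ and $\alpha>0$, then the function $\alpha\lambda$ is $\kappa$-universal if and only if*
$$\alpha\le\left(\frac{\sqrt\kappa+\sqrt q}{1+\sqrt{\kappa q}}\right)^2.$$

*Proof.* The condition $\psi(\lambda)\le\lambda$ means $\epsilon\ge0$ and $\alpha\le1$, respectively. In the first case, (1) reads $\sqrt\kappa(z-\epsilon)\le z+\epsilon$, where $z=\lambda'-\lambda$. In the second case, with $z=\lambda'/\lambda$, it reads
$$\sqrt\kappa(\alpha z-1)\le\sqrt\alpha(z-1)+(1-\alpha)\sqrt z=(\sqrt{\alpha z}+1)(\sqrt z-\sqrt\alpha).$$
This is equivalent to $\sqrt\alpha\le(\sqrt\kappa+\sqrt z)/(1+\sqrt{\kappa z})$. In both cases the inequality is automatic when $\psi(\lambda')\le\lambda\le\lambda'$, and it is most restrictive at the largest $z$. ∎

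The second bound tends to $1/\kappa$ as $q\to\infty$. The proof of Theorem 3 uses negative rewards, but this limit does not depend on them.

**Theorem 4.** *Let $\alpha>0$. Under full monitoring or bandit feedback, $\alpha\rho^*$ is attainable in every game with nonnegative rewards and spread at most $\kappa$ if and only if $\alpha\le1/\kappa$.*

*Proof.* The function $\lambda/\kappa$ satisfies (1) on $[0,\infty)$, since $\sqrt\kappa(\lambda'/\kappa-\lambda)\le(\lambda'-\lambda)/\sqrt\kappa$. Theorem 2, applied on the range of $\rho^*$, gives sufficiency.

For necessity, take $J\ge2$ actions and $J$ columns. The diagonal entry $(j,j)$ is $(J^j,\kappa)$, and all other entries are $(0,1)$. Take a rule from Theorem 1(c), and let $f_j$ be its probability of action $j$ in the last phase of $(e_1,\dots,e_j)$. On this path, the rule earns at most $J^j(f_j+1/(J-1))$, while action $j$ has rate $J^j/(j+\kappa-1)$. Hence
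$$f_j+\frac1{J-1}\ge\alpha\,\frac{j+(\kappa-1)\sum_{i\le j}f_i}{j+\kappa-1}.$$
Let $J\to\infty$ along a subsequence on which every $f_j$ converges. Let $f\in[0,1]$ be the limit inferior, as $j\to\infty$, of these limits. Then $f\ge\alpha(1+(\kappa-1)f)$. This gives both $f>0$ and $f\ge\alpha\kappa f$, so $\alpha\kappa\le1$. ∎

## 5 Games without regret

By Corollary 1.2, a single best envelope exists exactly when $\rho^*$ is attainable. In this section we show that, outside degenerate games, paths with at most two phases decide this question.

Call a game *nondegenerate* if no two actions have the same rate function $\rho(a,\cdot)$. Let $C_a$ be the set of $y\in\Delta(B)$ at which $a$ is the unique maximizer of $\rho(\cdot,y)$.

**Theorem 5.** *Under full monitoring or bandit feedback, a nondegenerate game admits a no-regret strategy if and only if*
$$g_{\rho^*(z)}(a,y)\ge g_{\rho^*(z)}(a',y)\qquad\text{for all }a,a'\in A,\ y\in C_a,\ z\in C_{a'}.\tag{4}$$

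*Proof.* By Corollary 1.1, we may assume full monitoring.

Suppose that (4) holds. The ties between $a$ and $a'$ lie in the zero set of the polynomial $r(a,y)\tau(a',y)-r(a',y)\tau(a,y)$, which is not identically zero on $\Delta(B)$. Hence $\bigcup_aC_a$ is dense. For each $y$, choose an action $a(y)$ such that $y$ lies in the closure of $C_{a(y)}$. By continuity, $a(y)$ is a best reply to $y$, and (4) holds for all $y,z$ with $a=a(y)$ and $a'=a(z)$.

Consider the rule that answers each phase $y_j$ with $a(y_j/|y_j|)$. On a path with total $Y$ and $z=Y/|Y|$, its surplus is at least
$$\sum_jg_{\rho^*(z)}(a(z),y_j)=g_{\rho^*(z)}(a(z),Y)=0.$$
By Theorem 1, $\rho^*$ is attainable.

Conversely, let $X$ have nonnegative surplus for $\varphi=\rho^*$, and fix $y\in C_a$ and $z\in C_{a'}$. The path $(y)$ forces $X$ to answer the first phase $y$ with $a$. Now take the path $(y,Tz)$ for large $T$. Since $C_{a'}$ is relatively open, the target is $\lambda_T=\rho(a',y+Tz)$, which tends to $\rho^*(z)$. The action $a'$ is the unique maximizer of $g_{\rho^*(z)}(\cdot,z)$, so it also maximizes $g_{\lambda_T}(\cdot,z)$ for large $T$. Therefore
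$$0\le U(X,(y,Tz))\le g_{\lambda_T}(a,y)+Tg_{\lambda_T}(a',z)=g_{\lambda_T}(a,y)-g_{\lambda_T}(a',y).$$
Letting $T\to\infty$ gives (4). ∎

Condition (4) is restrictive. Suppose that $y$ lies in the closures of both $C_a$ and $C_{a'}$, and that $\tau(a,y)>\tau(a',y)$. At this point,
$$g_\lambda(a,y)-g_\lambda(a',y)=\big(\tau(a,y)-\tau(a',y)\big)\big(\rho^*(y)-\lambda\big).$$
So (4) requires $\rho^*\le\rho^*(y)$ on all of $C_{a'}$, and $\rho^*\ge\rho^*(y)$ on all of $C_a$.

## 6 Conclusion

We characterized the attainable envelopes of repeated games with variable stage duration under arbitrary signals. Maximal envelopes always exist, and the calibration envelope need not be one of them. A greatest envelope exists only in games without regret, which we described explicitly in the nondegenerate case. We also found all guarantees that depend only on the best rate and the spread, and attained them with one bandit algorithm.

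Some quantitative questions remain. Our proof that maximal envelopes exist is not constructive, and Theorem 1 does not give an efficient test for a given game. The constants in Corollary 3.1 are worst cases over games with arbitrarily large rewards. We have not determined the optimal constants when the rate of every entry is confined to a fixed interval.

## 7 Appendix

### 7.1 Proof of Theorem 1

**(a)⇒(b).** Suppose that $V(\pi)=-c<0$. An *attack of scale $m$* draws $\omega\sim\pi$ independently of the past. In phase $j$, it plays $\lceil m|y_j|\rceil$ independent columns with law $y_j/|y_j|$. Let $Z$ be the sum of $g_{\Lambda(\omega)}(a_t,b_t)$ over the attack.

Condition on everything that precedes the attack. The lengths of the first $j$ phases, and the law of each signal in them given the player's action, depend on $\omega$ only through its first $j$ flags. The expected average action in phase $j$ is therefore a function of these flags, and so defines a rule. Given $\omega$, the column $b_t$ is independent of $a_t$. It follows that
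$$\mathbf E[Z\mid\text{past}]\le mV(\pi)+O(1).$$
Also $|Z|\le Cm$ for a constant $C$. Hence, for large $m$, the event $Z\le-cm/4$ has conditional probability at least $c/(4C)$.

The adversary runs one attack after another. Attack $i$ has scale $m_i=i(1+T_i)$, where $T_i$ is a deterministic upper bound on the number of earlier stages. By the conditional Borel–Cantelli lemma, almost surely $Z_i\le-cm_i/4$ for infinitely many $i$. By Hoeffding's inequality and the Borel–Cantelli lemma, the column counts of attack $i$ are almost surely $m_iY(\omega_i)+o(m_i)$.

Some path $\omega$ occurs in infinitely many of the attacks with $Z_i\le-cm_i/4$. At the ends of these attacks,
$$\hat y_n\to Y(\omega)/|Y(\omega)|,\qquad R_n-\Lambda(\omega)D_n\le-cm_i/4+o(m_i),\qquad D_n=O(m_i).$$
This produces a limit point with $\rho<\varphi(y)$, so $\varphi$ is not attainable.

**(b)⇒(c).** For a finite set $\Omega$ of paths, the surpluses are affine functions of finitely many coordinates of $X$. The minimax theorem gives
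$$\max_X\min_{\omega\in\Omega}U(X,\omega)=\min_{\pi\in\Delta(\Omega)}V(\pi)\ge0.$$
The closed sets $\{X:U(X,\omega)\ge0\}$ thus have the finite intersection property. The space of rules is a product of simplices and is compact, so these sets have a common point.

**(c)⇒(a).** All norms below are Euclidean. Epoch $j$ consists of the stages $2^{j-1}\le t<2^j$. Let $F_j$ be a $j^{-2}$-net of the polytope $h(\Delta(B))$, contained in it and of size polynomial in $j$.

*The strategy.* Every stage is placed in a bin. The bins are numbered $\beta=1,2,\dots$ in order of opening, across all epochs. A bin opened in epoch $j$ has a label $f_\beta\in F_j$, a capacity $c_\beta=j^3$, and the mixed action
$$x_\beta=X(c_1f_1,\dots,c_\beta f_\beta).$$
It closes when it is full or when its epoch ends.

At a stage $t$ of epoch $j$, the player draws a label from a distribution $q_t$ on $F_j$, specified below. The stage joins the open bin $\beta$ with that label, and a new bin is opened if there is none. The player draws $a_t$ from $\tilde x_t=(1-1/j)x_\beta+(1/j)\,\mathrm{Unif}(A)$ and forms the estimate
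$$\hat h_t(a,s)=\mathbf 1(a_t=a,\ s_t=s)/\tilde x_t(a).$$
Given the past, the label and $b_t$, this vector has mean $h(b_t)$. Moreover, $\|\hat h_t-f\|\le2Kj$ for all $f\in F_j$.

Let $E_\beta=\sum_{t\in\beta}(\hat h_t-f_\beta)$. Let $E(f)$ be the current value of this sum for the open bin with label $f$, or zero if there is no such bin. Then $\|E(f)\|\le2Kj^4$. For every $y\in\Delta(B)$, a label $f$ nearest to $h(y)$ has $\langle E(f),h(y)-f\rangle\le2Kj^2$. By the minimax theorem, the player can choose $q_t$ such that
$$\sum_fq_t(f)\,\langle E(f),h(b)-f\rangle\le2Kj^2\qquad\text{for all }b\in B.\tag{5}$$

*The errors are sublinear.* At stage $t$, the sum $\sum_\beta\|E_\beta\|^2/c_\beta$ changes by
$$j^{-3}\big(2\langle E(f),\hat h_t-f\rangle+\|\hat h_t-f\|^2\big),$$
where $f$ is the label drawn. By (5), the conditional mean of this change is at most $O(1/j)$. Its absolute value is $O(j^2)=O(\log^2(2t))$. The strong law for martingales shows that the sum is almost surely $o(n)$ after $n$ stages.

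Next, define
$$G_\beta=\sum_{t\in\beta}\big(\hat h_t-h(b_t),\ \ r(a_t,b_t)-r(\tilde x_t,b_t),\ \ \tau(a_t,b_t)-\tau(\tilde x_t,b_t)\big).$$
Each summand has norm $O(j)$, and it has mean zero given the past, the label and $b_t$. The same calculation gives $\sum_\beta\|G_\beta\|^2/c_\beta=o(n)$ almost surely.

Each epoch has at most one incomplete bin per label. The total unused capacity after $n$ stages is thus polylogarithmic in $n$, and $\sum_\beta c_\beta=n+o(n)$. By the Cauchy–Schwarz inequality,
$$\sum_\beta\big(\|E_\beta\|+\|G_\beta\|\big)=o(n)\quad\text{almost surely}.\tag{6}$$

*Comparison with a path.* Let $z_\beta\in\mathbb R_+^B$ count the columns played in bin $\beta$ up to stage $n$. By (6) and the bound on unused capacity, $\sum_\beta\|h(z_\beta)-c_\beta f_\beta\|=o(n)$.

We use Hoffman's bound [8] in the following form. There is a constant $C'$, depending only on $h$, such that for every $z\in\mathbb R_+^B$ and $v\in h(\mathbb R_+^B)$, some $y\in\mathbb R_+^B$ satisfies $h(y)=v$ and $\|y-z\|\le C'\|h(z)-v\|$. It provides vectors $y_\beta$ with $h(y_\beta)=c_\beta f_\beta$ and $\sum_\beta\|y_\beta-z_\beta\|=o(n)$.

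On the path $\omega_n=(y_\beta)_\beta$, the rule $X$ plays exactly the actions $x_\beta$. The exploration probabilities sum to $o(n)$. Together with (6), this gives
$$Y(\omega_n)=n\hat y_n+o(n),\qquad\sum_\beta r(x_\beta,y_\beta)=R_n+o(n),\qquad\sum_\beta\tau(x_\beta,y_\beta)=D_n+o(n).$$
Since $D_n\ge n\min\tau$ and $U(X,\omega_n)\ge0$, we obtain $\rho_n\ge\varphi(Y(\omega_n)/|Y(\omega_n)|)-o(1)$. Lower semicontinuity now gives $\rho\ge\varphi(y)$ at every limit point. ∎

### 7.2 Proof of Theorem 2

We first rewrite condition (1), and then derive from it the one-stage inequality that the algorithm needs.

**Lemma 6.** *If $\psi(\lambda)\le\lambda<\psi(\lambda')\le\lambda'$, then (1) and (3) are equivalent.*

*Proof.* Put $\epsilon=\lambda-\psi(\lambda)$, $\epsilon'=\lambda'-\psi(\lambda')$ and $w=\psi(\lambda')-\lambda$. With $u=k-\lambda$ and $v=\psi(\lambda')-k$, condition (3) says that $(1+\epsilon/u)(1+\epsilon'/v)\ge\kappa$ whenever $u,v>0$ and $u+v=w$. Since $1/(uv)=(1/u+1/v)/w$, this product equals
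$$1+\frac{\epsilon(w+\epsilon')}{wu}+\frac{\epsilon'(w+\epsilon)}{wv}.$$
By the Cauchy–Schwarz inequality, its infimum is
$$1+\frac{\big(\sqrt{\epsilon(w+\epsilon')}+\sqrt{\epsilon'(w+\epsilon)}\big)^2}{w^2}=\frac{\big(\sqrt{(w+\epsilon)(w+\epsilon')}+\sqrt{\epsilon\epsilon'}\big)^2}{w^2}.$$
The claim follows because $w+\epsilon=\psi(\lambda')-\psi(\lambda)$ and $w+\epsilon'=\lambda'-\lambda$. ∎

**Lemma 7.** *Let $\psi$ be $\kappa$-admissible, let $p$ be a finitely supported distribution on $A\times I$, and let $k=\sum p(a,\lambda)\psi(\lambda)$. If $0<\tau(a)\le\kappa\tau(a')$ for all $a,a'$, then*
$$\sum_{a,\lambda}p(a,\lambda)\,\tau(a)\,(\lambda-k)\ge0.$$

*Proof.* We claim that some $d\in[1,\kappa]$ satisfies
$$\min\{\lambda-k,\ \kappa(\lambda-k)\}\ge d\,(\psi(\lambda)-k)\qquad\text{for all }\lambda\in I.\tag{7}$$
There are three cases.

- If $\psi(\lambda)\le k\le\lambda$, then (7) holds for every positive $d$.
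- If $\lambda<k$, then (7) requires $d\ge\kappa(k-\lambda)/(k-\psi(\lambda))$. This lower bound is at most $\kappa$.
- If $\psi(\lambda)>k$, then (7) requires $d\le(\lambda-k)/(\psi(\lambda)-k)$. This upper bound is at least $1$.

By (3), every lower bound is at most every upper bound, which proves the claim.

Let $\tau_0=\min_a\tau(a)$. For every real $z$ we have $\tau(a)z\ge\tau_0\min\{z,\kappa z\}$. By (7), the sum in the lemma is at least $\tau_0d\sum p(a,\lambda)(\psi(\lambda)-k)=0$. ∎

*Proof of Theorem 2.* If $\iota>Kn$, then (2) is trivial, because its left side is at most $2Mn$. We therefore assume that $\eta=\sqrt{\iota/(Kn)}\le1$.

Write $e=(a,\lambda)$ for an element of $A\times P$, and let $m_t(e)=\ell_t(a_t,\psi(\lambda))$. Both $m_t(e)$ and $\ell_t(e)$ lie in $[0,1]$. For $\lambda\in P$, the left side of (2) equals $2M\sum_{t\le n'}(m_t(e)-\ell_t(e))$.

Let $\mathbf E_t$ denote expectation given the past and $(r_t,\tau_t)$. Define
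$$\bar\ell_t=\sum_\lambda\frac{p_t(a_t,\lambda)}{x_t(a_t)}\ell_t(a_t,\lambda),\qquad\xi_t=\sum_ep_t(e)m_t(e)-\bar\ell_t,\qquad u_t=\frac1{x_t(a_t)+\eta}.$$
Then $\bar\ell_t\in[0,1]$ and $|\xi_t|\le1$. Let $k_t=\sum p_t(a,\lambda)\psi(\lambda)$. The rewards cancel in $\mathbf E_t\xi_t$, and Lemma 7 gives
$$\mathbf E_t\xi_t=\frac1{2M}\sum_{a,\lambda}p_t(a,\lambda)\,\tau_t(a)\,(k_t-\lambda)\le0.\tag{8}$$

Let $W_t=\sum_ew_t(e)$. We have
$$\sum_ep_t(e)\hat\ell_t(e)\ge\bar\ell_t-\eta u_t,\qquad\sum_ep_t(e)\big(m_t(e)-\hat\ell_t(e)\big)^2\le1+u_t.$$
Since $\exp(z)\le1+z+z^2$ for $z\le1$, it follows that $\ln(W_{t+1}/W_t)\le\eta\xi_t+\eta^2(1+2u_t)$. We sum over $t\le n'$ and use $W_{n'+1}\ge w_{n'+1}(e)$ and $\ln W_1\le\iota$. This gives
$$\sum_{t\le n'}\big(m_t(e)-\hat\ell_t(e)\big)\le\frac\iota\eta+\sum_{t\le n'}\xi_t+\eta n+2\eta\sum_{t\le n'}u_t.\tag{9}$$

As in [14], the inequality $z/(1+z)\le\ln(1+z)$ yields
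$$\mathbf E_t\exp(\eta\hat\ell_t(e))\le1+\eta\ell_t(e),\qquad\mathbf E_t\exp(\eta u_t)\le1+\eta K.$$
Hoeffding's lemma and (8) yield $\mathbf E_t\exp(\eta\xi_t)\le\exp(\eta^2/2)$. We apply Ville's maximal inequality to the corresponding $K|P|+2\le48Kn$ exponential supermartingales. With probability at least $1-\delta$, for all $e$ and all $n'\le n$,
$$\sum_{t\le n'}\big(\hat\ell_t(e)-\ell_t(e)\big)\le\frac\iota\eta,\qquad\eta\sum_{t\le n'}u_t\le\eta Kn+\iota,\qquad\sum_{t\le n'}\xi_t\le\frac{\eta n}2+\frac\iota\eta.$$
Combining these bounds with (9), we obtain
$$\sum_{t\le n'}\big(m_t(e)-\ell_t(e)\big)\le\frac{5\iota}\eta+4\eta Kn=9\sqrt{Kn\iota}.$$
This proves (2) for $\lambda\in P$, with constant $18$.

The definition of $M$ implies $L\tau_t(a)\le M$. Replacing an arbitrary point $(\lambda,\psi(\lambda))$ by the representative of its square therefore changes the left side of (2) by at most $2M\sqrt n$. This proves (2) on all of $I$. If action $a$ has rate $\lambda$ after $n$ stages, then the first sum in (2) vanishes at $n'=n$, and the bound on $\rho_n$ follows.

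Finally, in a fixed game, restart the algorithm on consecutive blocks of length $2^i$ with $\delta=2^{-i}$. The left side of (2) is additive over blocks. By the Borel–Cantelli lemma, almost surely and uniformly in $a$ and $\lambda$,
$$R_n-\psi(\lambda)D_n\ge n\,g_\lambda(a,\hat y_n)-o(n).$$
Let $(y,\rho)$ be a limit point with $\lambda=\rho^*(y)\in I$, and let $a$ be a best reply to $y$. Then $g_\lambda(a,y)=0$, and hence $\rho\ge\psi(\lambda)$. ∎
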